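# Attribute Recommendation with Optimal Sampling Rate for Every Cardinality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of a relational table must be read to find the K attributes whose distributions under two predicates are farthest apart in $\ell 1$ distance. The algorithm of Wang and Chakrabarti is near optimal when every attribute has a bounded number of values, but its cost grows linearly with that number. In this paper, we determine the joint dependence on cardinality, utility gap, selectivity and confidence. Suppose the more selective predicate selects $n$ rows. Our algorithm reads an attribute with $c$ values and gap $\Delta$ at a rate of order
$$\min\Big\{1,\ \frac{d+t}{n\Delta^2\log(e+d/t)}\Big\},\qquad d=\min\{c,\Delta n\},$$
where $t$ is a logarithmic confidence parameter. For small gaps we prove a lower bound of the same form, which holds for prescribed utilities and against all adaptive algorithms. Because $c$ is replaced by $\min\{c,\Delta n\}$, the rate also improves on the guarantees of the optimal estimators for independent samples.

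## KEYWORDS

Exploratory analysis; Sampling without replacement; Total variation distance

## 1. INTRODUCTION

An analyst who compares two subsets of a wide table first needs to know which columns tell them apart. Wang and Chakrabarti [17] posed this as the *attribute recommendation problem*: rank the attributes by the distance between their two distributions, called the *utility*, and return the top K after reading as little data as possible. We study the problem for $\ell 1$ distance, with no restriction on the number of values of an attribute.

**Example 1.** (*High-Cardinality Attributes*) A retailer compares returned orders with kept orders. PaymentMethod has a handful of values, and a small sample reveals both of its histograms. ProductId may have almost as many values as there are returned orders. Its two sampled histograms then look nearly disjoint even when the true ones are equal. The question is whether such a column can be ranked without reading most of it. □

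**Deficiency in the state-of-the-art:** Let $n$ be the size of the smaller subset. Let $c_a$ be the cardinality of attribute $A_a$, and $\Delta_a$ its utility gap to the top-K boundary. Existing results leave three issues.

• Linear cost in the cardinality. Theorem 2 of [17] bounds the sampling rate of the algorithm TopKAttr, with $c_a$ absorbed into a constant. Once its $\ell 1$ confidence radius is substituted, the rate for $A_a$ contains the term $c_a/(n\Delta_a^2)$. The bound also has terms that grow faster than the inverse selectivity.

• No use of integer counts. The optimal estimators for independent samples [11, 15] reduce this term to $c_a/(n\Delta_a^2\log c_a)$. A table is a finite population, however, and its histograms are integral. Integrality is known to help in estimating the profile of one population [10]. That result does not cover the distance between two subsets, or the role of the cardinality.

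• A narrow lower bound. Theorem 3 of [17] uses one family of tables with selectivity $1/2$ and constant confidence. It does not grow with the cardinality.

**Our solution:** For $d\ge0$ and $t\ge1$, define
$$M(d,t)\triangleq\frac{d+t}{\log(e+d/t)},\qquad d_a\triangleq\min\{c_a,\Delta_an\},\qquad \Phi_a(t)\triangleq\min\Big\{1,\frac{M(d_a,t)}{n\Delta_a^2}\Big\}.\tag{1}$$
We show that $\Phi_a$ governs the sampling rate of $A_a$, and we call $d_a$ the *effective cardinality*. Our estimator repeats each sampled row a geometrically distributed number of times. The resulting table has the same law as the full table after its rows have undergone a critical birth-death process. We compute the ordinary utility at several times of this process and extrapolate to time zero. The same process, taken at complex times, produces the hard tables for the lower bound.

| Approach | Cardinality term in the rate of $A_a$ |
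|---|---|
| Plug-in estimation [17] | $c_a/(n\Delta_a^2)$ |
| Optimal estimation from independent samples [11, 15] | $c_a/(n\Delta_a^2\log c_a)$ |
| This paper, upper and lower bound | $d_a/(n\Delta_a^2\log(e+d_a))$ |

Table 1. Comparison at a constant confidence parameter. Every rate is capped at 1

**Example 2.** (*Effective Cardinality*) Let every attribute have $n$ values and gap $1/\sqrt{\log n}$. Let the number of attributes and the inverse failure probability be polynomial in $n$. The first two rows of Table 1 promise no asymptotic saving over a full scan. Our rate is $O(1/\sqrt{\log n})$, and this is optimal. More generally, gaps $\Delta\gg1/\log n$ allow a vanishing rate whatever the cardinalities are. □

We make three contributions.

• We give an algorithm that attains the rate (1) on every table. The predicates may overlap, and their selectivities are unknown. (Section 3)

• We prove a lower bound of the form (1) for every prescribed vector of utilities in $[1/4,3/4]$ with small gaps. It holds even for algorithms that probe arbitrary cells. (Section 3)

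• We derive an $\ell 1$ confidence interval for finite tables and prove that it is optimal up to universal constants, jointly in cardinality, confidence and sampling fraction. (Section 4)

## 2. PROBLEM STATEMENT

Section 2.1 fixes the problem, and Section 2.2 fixes the access model. Logarithms are natural. All constants, including those in $O(\cdot)$, are universal.

### 2.1. Attribute Recommendation

**Exploration model.** A table has $N$ rows and candidate attributes $A_1,\dots,A_C$. Attribute $A_a$ takes values in a known domain of size $c_a\ge2$. Predicates $P_1,P_2$ select $n_1,n_2\ge1$ rows. We write $n=\min\{n_1,n_2\}=\beta N$, where $\beta$ is the selectivity.

**Utility function.** The utility of $A_a$ is $U_a=\frac12\|\mathbf p_1-\mathbf p_2\|_1$, where $\mathbf p_i$ is its normalized histogram under $P_i$.

**Definition 1.** (*Attribute Recommendation* [17]) For $1\le K<C$, a set $\mathcal I\subset[C]$ of size $K$ is a correct answer if $U_a\ge U_b$ whenever $a\in\mathcal I$ and $b\notin\mathcal I$. □

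Let $\mathcal I^*$ be a correct answer and $U_{[i]}$ the $i$-th largest utility. The gap is $\Delta_a=U_a-U_{[K+1]}$ for $a\in\mathcal I^*$, and $\Delta_a=U_{[K]}-U_a$ otherwise. We set $\Phi_a=1$ if $\Delta_a=0$. We often use that $M$ is nondecreasing in both arguments, that $M(d,t)\ge t$, and that $M(\alpha d,\alpha t)=\alpha M(d,t)$.

### 2.2. System Architecture

**Preprocessing:** As in [17], the table is partitioned at random offline. We let the fragment sizes double. Each row receives an independent uniform stamp in $[0,1]$, and the table is cut at the *levels* $2^{-S},\dots,\frac12,1$, where $S=\lceil\log_2N\rceil$.

**Online recommendation:** Querying $A_a$ at level $p$ returns its group-by counts over the rows with stamp at most $p$. Separate counts are kept for rows satisfying only $P_1$, only $P_2$, and both. Each row is therefore sampled independently with probability $p$. Throughout,
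$$q\triangleq1-p,\qquad\omega\triangleq q/p .$$

**Technical problem:** The *sampling rate* $\phi$ is the average, over the $C$ attributes, of the highest level queried. Given $0<\delta\le1/3$, we must answer correctly with probability at least $1-\delta$ on every table, and keep $\phi$ small.

## 3. ALGORITHM AND ANALYSIS

Section 3.1 presents the algorithm ExtrapTopK. Section 3.2 derives its guarantees and the lower bound from two lemmas about a single attribute, which are proved in Section 4.

### 3.1. Algorithm

The estimator at a level $p<1$ is built from the following definitions.

• Resampled utility. For $\tau\ge\omega$, give each sampled row an independent multiplicity. With probability $\frac{1+\omega}{1+\tau}$ it is geometric on $\{1,2,\dots\}$ with mean $1+\tau$, and otherwise it is 0. Let $V_a(\tau)$ be the utility of $A_a$ in the table with these multiplicities. An empty histogram is normalized to the uniform distribution.

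• Extrapolation weights. For an integer $L\ge1$ and $L<k\le2L$, let
$$R(\zeta)\triangleq\prod_{l=L+1}^{2L}\frac{l-\zeta}{l+\zeta},\qquad W_k\triangleq\frac{-2}{(1+k)^3R'(k)R''(1)}.\tag{2}$$

• Utility estimator. We set
$$\widehat U_a(p,L)\triangleq\sum_{k=L+1}^{2L}W_k\,V_a(k\omega/L).\tag{3}$$
At level $p=1$ we use the exact utility.

In Algorithm 1, $A$ is the constant of Lemma 1, and $\widehat U_{(j)}$ is the $j$-th largest estimate in the active set $\mathcal B$. Lines 1–4 estimate $n$. The remaining lines are a standard accept-reject race (see [3, 18]).

**Algorithm 1: ExtrapTopK**

Input: $P_1,P_2,K,\delta$. Output: top-K attribute indices.

1. $h\leftarrow\lceil6\log(6/\delta)\rceil$;
2. Query $A_1$ at increasing levels until each predicate has selected at least $h$ rows or the level is 1, and call this level $p_0$;
3. **if** $p_0=1$ **then** query every attribute fully and **return** the exact answer;
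4. $\bar n\leftarrow h/(2p_0)$; $\mathcal B\leftarrow[C]$; $\mathcal I\leftarrow\emptyset$;
5. **for** $\ell=1,2,\dots$ **do** lines 6–10:
6. $K'\leftarrow K-|\mathcal I|$; **if** $K'=0$ **return** $\mathcal I$; **if** $K'=|\mathcal B|$ **return** $\mathcal I\cup\mathcal B$;
7. $\epsilon\leftarrow2^{-\ell}$; $t\leftarrow\log(10C\ell^2/\delta)$;
8. For each $a\in\mathcal B$, set $\widehat U_a\leftarrow\widehat U_a(p_a,L)$, where $d=\min\{c_a,\epsilon\bar n\}$, $L=\lceil\log(e+d/t)/18\rceil$, and $p_a$ is the smallest level that is at least $\min\{1,AM(d,t)/(\bar n\epsilon^2)\}$;
9. **if** $p_a=1$ for all $a\in\mathcal B$ **then return** $\mathcal I$ together with the top $K'$ of $\mathcal B$;
10. Simultaneously move from $\mathcal B$ to $\mathcal I$ every $a$ with $\widehat U_a>\widehat U_{(K'+1)}+2\epsilon$, and delete from $\mathcal B$ every $a$ with $\widehat U_a<\widehat U_{(K')}-2\epsilon$.

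### 3.2. Theoretical Guarantee

We drop the index $a$ when discussing one attribute.

**Lemma 1.** (*Sufficient Level*) There is a constant $A\ge1$ with the following property. Let $0<\epsilon\le1$, $t\ge1$, $0<\bar n\le n$, $d=\min\{c,\epsilon\bar n\}$ and $L=\lceil\log(e+d/t)/18\rceil$. If
$$\epsilon\bar n\ge At\quad\text{and}\quad\bar n/\omega\ge AM(d,t)/\epsilon^2,$$
then $|\widehat U(p,L)-U|\le\epsilon$ with probability at least $1-e^{-t}$.

A *pair of size $n$* consists of two nonnegative integer vectors $x,y$, each with sum $n$. Its utility is $\sum_j(x_j-y_j)_+/n$. Its *$p$-sample* replaces each count $z$ by an independent $\mathrm{Bin}(z,p)$ variable. Here $p\in(0,1)$ is arbitrary.

**Lemma 2.** (*Hard Column*) There is a constant $\kappa_2\in(0,1)$ with the following property. Let $U\in[\frac14,\frac34]$ and $\Delta\in(0,\kappa_2]$ be multiples of $1/n$. Let $s\in\{+1,-1\}$, $c\ge2$, $d=\min\{c,\Delta n\}$ and $t'=\min\{\log\frac1\delta,\Delta n\}$. Suppose
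$$n/\omega\le\kappa_2M(d,t')/\Delta^2 .$$
Then there is a random pair $\Pi$ of size $n$ over $c$ values, whose utility is always exactly $U$, such that the following holds. If a randomized test on the $p$-sample accepts with probability at most $\delta$ on every pair whose utility $U'$ satisfies $s(U'-U)>\Delta$, then it accepts $\Pi$ with probability at most $0.58$.

#### 3.2.1. Correctness

**Theorem 1.** (*Probabilistic Guarantee of Correctness*) ExtrapTopK always terminates. It returns a correct answer with probability at least $1-\delta$.

*Proof.* Eventually every $p_a$ equals 1, so the algorithm terminates.

Consider line 2. At the largest level not exceeding $h/(2n)$, if there is one, the more selective predicate reaches $h$ rows with probability at most $e^{-h/6}$. At the smallest level not below $2h/n$, if there is one, each predicate falls short with probability at most $e^{-h/4}$. Both are Chernoff bounds. So with probability at least $1-\delta/2$, we have $p_0\le4h/n$, and either $p_0=1$ or $p_0>h/(2n)$. If $p_0<1$, then $\bar n$ is one of at most three deterministic numbers in $[n/8,n]$.

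Fix one of these numbers, and define the estimates of line 8 in advance for all $a$ and $\ell$. If $p_a<1$, then $\bar n/\omega\ge\bar np_a\ge AM(d,t)/\epsilon^2$. This also gives $\epsilon\bar n\ge At$, so Lemma 1 applies. The total failure probability is at most $3C\sum_\ell\delta/(10C\ell^2)\le\delta/2$. Let $O$ be the event that neither line 2 nor any of these estimates fails.

On $O$, the following invariant holds: $\mathcal I$ together with any true top $K'$ of $\mathcal B$ is a correct answer. Indeed, every order statistic in $\mathcal B$ is estimated within $\epsilon$. Hence line 10 accepts only attributes that lie in every top $K'$ of $\mathcal B$, and deletes only attributes that lie in none. The invariant makes each return statement correct. □

#### 3.2.2. Efficiency

**Upper bound of sampling rate.** For $\Delta_a>0$, let $t_a\triangleq\log\big(C\log(e/\Delta_a)/\delta\big)$.

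**Theorem 2.** (*Upper Bound of Sampling Rate*) On every table, with probability at least $1-\delta$, ExtrapTopK is correct and queries each $A_a$ only up to level $O(\Phi_a(t_a))$. In particular,
$$\phi=O\left(\frac1C\sum_{a=1}^C\min\Big\{1,\ \frac{d_a+t_a}{\beta N\,\Delta_a^2\,\log(e+d_a/t_a)}\Big\}\right).$$

*Proof.* Assume $O$ and $\Delta_a>0$. Lines 2–3 cost at most $\min\{1,4h/n\}=O(\Phi_a(t_a))$.

By the invariant, $\widehat U_{(K'+1)}\le U_{[K+1]}+\epsilon$ and $\widehat U_{(K')}\ge U_{[K]}-\epsilon$. So $a$ is not queried after the first round with $4\epsilon<\Delta_a$. In every round up to that one, $\epsilon\ge\Delta_a/8$, $t=O(t_a)$ and $d\le(8\epsilon/\Delta_a)d_a$. Thus $M(d,t)=O(\epsilon/\Delta_a)M(d_a,t_a)$, and
$$\frac{AM(d,t)}{\bar n\epsilon^2}=O\Big(\frac{M(d_a,t_a)}{n\Delta_a^2}\Big).$$
The left side is at least $1/N$, so rounding up to a level at most doubles it. □

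**Lower bound of sampling rate.** We also allow *cell-probe algorithms*. They learn for free which rows each predicate selects, and they inspect any cells adaptively. For them, $\phi$ denotes the inspected fraction of the cells in selected rows.

**Theorem 3.** (*Lower Bound of Sampling Rate*) There is a constant $\kappa>0$ with the following property. Fix $C,K,\delta$, cardinalities $c_a\ge2$, and $n\le N/2$. Fix utilities $U_a\in[\frac14,\frac34]$ that are multiples of $1/n$, with $U_{[K]}>U_{[K+1]}$. Take any algorithm, in either model, that is correct with probability at least $1-\delta$ on every table. Then there is a table with exactly these utilities, and with disjoint predicates selecting $n$ rows each, on which
$$\Pr\Big[\text{the answer is correct and }\ \phi<\frac\kappa C\sum_{a:\,\Delta_a\le\kappa}\Phi_a\big(\log\tfrac1\delta\big)\Big]\le0.62 .$$

Since $1-\delta\ge2/3$, this excludes any smaller guarantee of the type in Theorem 2. It also gives a lower bound of the same order on $E[\phi]$.

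*Proof.* Take $\kappa\le\kappa_2$, write $\Phi_a=\Phi_a(\log\frac1\delta)$, and call $a$ *hard* if $\Delta_a\le\kappa$. We may assume that some attribute is hard.

For hard $a$, define $p$ by $1/\omega=\kappa_2\Phi_a$, so that $p\ge\kappa_2\Phi_a/2$. The hypothesis of Lemma 2 holds. This is immediate if $t'=\log\frac1\delta$. If $t'=\Delta_an$, it follows from $M(d_a,t')/\Delta_a^2\ge n$. Draw the histograms of $A_a$ from Lemma 2, with $s=-1$ if $a\in\mathcal I^*$ and $s=+1$ otherwise. For the other attributes use $x=(U_an,n-U_an)$ and $y=(0,n)$. Arrange each histogram in uniformly random order on the rows of its predicate. All these choices are independent. Unselected rows hold a fixed value.

Fix a hard $a$ and let $m_a=\lfloor pn/40\rfloor$. We define a test on the $p$-sample of a pair. The test rejects if either side has fewer than $m_a$ sampled rows. This is impossible when $m_a=0$, and otherwise has probability at most $2e^{-pn/8}<0.02$. If both sides are large enough, the test generates the other columns and runs the algorithm. It answers new probes to selected cells of column $a$ with the sampled values of the corresponding side, in random order. It accepts if the algorithm returns $\mathcal I^*$ after at most $m_a$ such probes.

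Given the sample sizes, this simulation is exact by exchangeability. If the utility of the pair has moved by more than $\Delta_a$ in direction $s$, then $\mathcal I^*$ is wrong, and the test accepts with probability at most $\delta$. By Lemma 2, on the random table,
$$\Pr[\text{correct, with at most }m_a\text{ probes in column }a]\le0.6 .$$

Let $Y$ count all probes to selected cells. Let $B=\sum_{a\text{ hard}}(m_a+1)$, so that $B\ge\frac{\kappa_2n}{80}\sum_{a\text{ hard}}\Phi_a$. Let $\mathcal E$ be the event that the answer is correct and $Y<B/100$. Then
$$B/100\ge E[Y1_{\mathcal E}]\ge(\Pr[\mathcal E]-0.6)B,$$
so $\Pr[\mathcal E]\le0.61$.

In the cell-probe model, $Y=2nC\phi$. In the model of Section 2.2, let $X(p)$ count the selected rows with stamp at most $p$. As $p$ halves, $X(p)/p$ is a nonnegative martingale starting at $2n$. By Doob's inequality it stays below $200n$ with probability at least $0.99$, and then $Y\le200nC\phi$. For small $\kappa$, the claimed inequality therefore holds for the random table in both models. Hence it holds for some table in its support. □

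**Corollary 1.** (*Optimal Sampling Rate*) In the setting of Theorem 3, suppose all gaps are at most $\kappa$. Suppose also that each $a$ satisfies either $\delta\le1/(C\log(e/\Delta_a))$ or $d_a\ge t_a^2$. Then the optimal worst-case rate over tables with the prescribed utilities is
$$\Theta\Big(\frac1C\sum_a\Phi_a\big(\log\tfrac1\delta\big)\Big).$$
ExtrapTopK attains it without knowing the utilities or $n$.

*Proof.* In the first case, $t_a\le2\log\frac1\delta$. In the second, $M(d_a,t_a)\le2d_a/\log(e+\sqrt{d_a})\le4M(d_a,1)$. Either way, $\Phi_a(t_a)\le4\Phi_a(\log\frac1\delta)$. □

## 4. CONFIDENCE INTERVAL

Section 4.1 proves Lemma 1, and Section 4.2 proves Lemma 2. Both use the generating function of the critical birth-death process [12],
$$G_\tau(z)\triangleq1-\frac{1-z}{1+\tau(1-z)}=1-\frac1{w+\tau},\qquad w\triangleq\frac1{1-z}.\tag{4}$$
The unit circle $|z|=1$ corresponds to the line $\operatorname{Re}w=1/2$.

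### 4.1. Derivation

Give multiplicity 0 to the unsampled rows. In $V(\tau)$, the multiplicities $Z_r$ of all rows $r$ are then independent. Each is 0 with probability $\tau/(1+\tau)$, and otherwise geometric with mean $1+\tau$. So $Z_r$ has generating function $G_\tau$ and mean 1, whatever $p$ is.

Let $\alpha_r=1[r\in P_1]/n_1-1[r\in P_2]/n_2$. Then $|\alpha_r|\le1/n$ and $\sum_r|\alpha_r|\le2$. Write $r\in j$ when row $r$ has value $j$, and define
$$f(Z)\triangleq\frac12\sum_{j=1}^c\Big|\sum_{r\in j}\alpha_rZ_r\Big|,\qquad F(\tau)\triangleq E[f(Z)]\quad(\tau\ge0).$$
Note that $F(0)=U$.

**Lemma 3.** (*Bias at Complex Times*) $F$ extends analytically to $\operatorname{Re}\tau>-1/2$. For $\operatorname{Re}\tau\ge0$,
$$|F(\tau)-U|\le5\min\big\{|\tau|,\ \sqrt{c|\tau|/n}\big\}.$$

*Proof.* Let $\chi_j(\xi,\tau)=\prod_{r\in j}G_\tau(e^{i\xi\alpha_r})$. The identity $|y|=\frac1\pi\int_{\mathbb R}(1-\cos\xi y)\xi^{-2}d\xi$ gives
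$$F(\tau)-U=\frac1{2\pi}\sum_j\int_{\mathbb R}\frac{\chi_j(\xi,0)-\chi_j(\xi,\tau)}{\xi^2}\,d\xi .\tag{5}$$
We have $G_\tau(z)-z=\tau/(w(w+\tau))$. On $|z|=1$ this is at most a constant times $|1-z|^2$, locally uniformly in $\operatorname{Re}\tau>-1/2$. So (5) converges absolutely and is analytic there.

Now let $\operatorname{Re}\tau\ge0$, so that $|G_\tau|\le1$ on the unit circle. Group the rows with $\alpha_r\ne0$ by their value and by $\alpha_r$. There are at most $3c$ groups. By telescoping, a group of $x$ rows with $\alpha_r=\alpha$ contributes to the modulus of (5) at most
$$\frac{|\alpha|}{2\pi}\int_{\mathbb R}\big|G_\tau(e^{i\theta})^x-e^{i\theta x}\big|\frac{d\theta}{\theta^2}.$$
Fold this integral onto $(0,2\pi)$ using $\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2}=1/(4\sin^2\frac\theta2)$. For $w=\frac12+iv$ we have $v=\frac12\cot\frac\theta2$, so the folded measure is $dv$ on $\mathbb R$. With $y=x|\tau|$, the integrand is at most
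$$\min\Big\{2,\frac y{|w||w+\tau|}\Big\}\le\min\Big\{2,\frac y{\frac14+v^2}\Big\}+\min\Big\{2,\frac y{\frac14+(v+\operatorname{Im}\tau)^2}\Big\}.$$
Each term integrates to at most $\min\{2\pi y,4\sqrt{2y}\}$. So the group contributes at most $2|\alpha|\min\{y,\sqrt y\}$.

Summing over groups, $\sum|\alpha|x\le2$. By Cauchy-Schwarz, $\sum|\alpha|\sqrt x\le\sqrt{6c/n}$. The lemma follows. □

The first term of the minimum in Lemma 3 does not involve $c$. It is the source of the effective cardinality.

**Lemma 4.** (*Extrapolation*) The weights (2) satisfy $\sum_k|W_k|\le22^L$. Moreover, suppose $H$ is analytic near the half-plane $\operatorname{Re}\zeta\ge0$, and $|H(\zeta)-H(0)|\le b\max\{1,|\zeta|\}$ on it. Then
$$\Big|\sum_kW_kH(k)-H(0)\Big|\le8b.$$

*Proof.* Let $a_k=2k/(k^2-1)$, so that $\sum_{k=L+1}^{2L}a_k\ge1$. We have $R(1)=\frac{L+1}{2(2L+1)}\ge\frac14$. Logarithmic differentiation gives
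$$R''(1)=R(1)\Big[\big(\textstyle\sum a_k\big)^2-\sum a_k^2/k\Big]\ge\tfrac18 .$$
Define
$$I(H)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{H(\zeta)}{(1+\zeta)^3R(\zeta)}\,d\zeta .$$
The integrand decays at least as $|\zeta|^{-2}$. Closing the contour to the right gives $I(H)=-\sum_kH(k)/((1+k)^3R'(k))$. For $H=1$ we can also close to the left. Since $1/R(\zeta)=R(-\zeta)$, this gives $I(1)=R''(1)/2\ge1/16$. Hence $\sum_kW_kH(k)=I(H)/I(1)$. As $|R|=1$ on the imaginary axis,
$$\Big|\sum_kW_kH(k)-H(0)\Big|=\frac{|I(H-H(0))|}{I(1)}\le\frac{16}{2\pi}\int_{\mathbb R}\frac{b\,dy}{1+y^2}=8b .$$
Finally, $|R'(L+j)|\ge(j-1)!\,(L-j)!/(4L)^L$. Therefore
$$\sum_k|W_k|\le\frac{16}{(L+2)^3}\cdot\frac{(4L)^L\,2^{L-1}}{(L-1)!}\le(8e)^L\le22^L.\qquad\square$$

**Theorem 4.** (*Confidence Radius for $\ell 1$*) Let $p\in(0,1)$, $L\ge1$, $t>0$ and $y=t+\log(6L)$. With probability at least $1-e^{-t}$,
$$|\widehat U(p,L)-U|\le40\min\Big\{\frac\omega L,\sqrt{\frac{c\,\omega}{nL}}\Big\}+22^L\Big(14\sqrt{\frac{\omega y}n}+\frac{8(1+\omega)y}n\Big).\tag{6}$$

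*Proof.* Lemmas 3 and 4, applied to $H(\zeta)=F(\zeta\omega/L)$, bound $|\sum_kW_kF(k\omega/L)-U|$ by the first term. It remains to compare $V(\tau)$ with $F(\tau)$ for $\omega\le\tau\le2\omega$.

We have $\Pr[Z_r=0]\le\tau$ and $\Pr[Z_r\ge2]=\tau/(1+\tau)^2$. Given $Z_r\ge2$, the variable $Z_r-1$ is geometric, with $k$-th moment at most $k!(1+\tau)^k$. So for $k\ge2$,
$$E|Z_r-1|^k\le\tfrac32\,\tau\,k!\,(1+\tau)^{k-2}.$$
Consider a function of $Z$ that is $b_r$-Lipschitz in $Z_r$, where $b_r\le1/n$ and $\sum_rb_r\le1$. Its Doob martingale differences have conditional $k$-th absolute moments at most
$$(2b_r)^kE|Z_r-1|^k\le\frac{k!}2\cdot12\tau b_r^2\cdot\Big(\frac{2+2\tau}n\Big)^{k-2}.$$
Apply the moment generating function bound of Bernstein's inequality [2, Theorem 2.10] conditionally to each difference. With probability at least $1-2e^{-y}$, the function differs from its mean by at most
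$$\sqrt{24\tau y/n}+2(1+\tau)y/n\ \le\ \eta\triangleq7\sqrt{\omega y/n}+4(1+\omega)y/n .$$

This applies to $f$ and to $s_i=\sum_{r\in P_i}Z_r/n_i$ for $i=1,2$. Normalizing the $i$-th resampled histogram by its own total, instead of by $n_i$, moves it by $|s_i-1|$ in $\ell 1$ norm. So $|V(\tau)-f(Z)|\le\frac12\sum_i|s_i-1|$. Hence $|V(\tau)-F(\tau)|\le2\eta$ with probability at least $1-6e^{-y}$. A union bound over the $L$ values of $\tau$ and the bound on $\sum|W_k|$ finish the proof. □

*Proof of Lemma 1.* The bound (6) remains valid with $\bar n$ in place of $n$.

Since $LM(d,t)\ge d/18$, we have $\omega/L\le18\epsilon^2\bar n/(Ad)$. If $d=\epsilon\bar n$, this is $18\epsilon/A$. If $d=c$, it gives $\sqrt{c\omega/(\bar nL)}\le\epsilon\sqrt{18/A}$. So the first term of (6) is $O(\epsilon/\sqrt A)$.

Let $\Gamma=e^{9L}t$. Since $y\le3^Lt$, the second term is at most
$$14\sqrt{\omega\Gamma/\bar n}+8\omega\Gamma/\bar n+8\Gamma/\bar n .$$
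The choice of $L$ gives $\Gamma=O(t\sqrt{e+d/t})$. Thus $\Gamma=O(M(d,t))$, and also $\Gamma=O(t+\sqrt{dt})=O(\epsilon\bar n/\sqrt A)$. So the second term is $O(\epsilon/\sqrt A)$ as well. Take $A$ large. □

### 4.2. Optimality

We construct a hard count for one value, then a hard block of values, and then a hard column. The construction starts from an analytic estimate.

**Lemma 5.** (*Coefficient Bound*) Let $0<p\le1$, $b\in\mathbb C$ and $\gamma=\operatorname{Re}b+q/2\in(0,1]$. Suppose $|b|+q\le\rho\gamma$ with $\rho\ge1$. Let
$$\psi(z)=1-\frac{p(1-z)}{1+b(1-z)},$$
and write $\psi(z)^\lambda=\sum_{x\ge0}f_xz^x$ for an integer $\lambda\ge6$. Then
$$\sum_x|f_x|\Big(1+\frac{(x-p\lambda)^2}{1+\lambda p\gamma}\Big)=O(\rho^{40}).$$

*Proof.* Put $u=1-z$, $v=p\gamma$ and $s=\sqrt{1+\lambda v}$. On the closed unit disk, $\operatorname{Re}(w+b)\ge\gamma$. Hence
$$|1+bu|\ge\max\{\gamma|u|,\,1-\rho\gamma|u|\}\ge\frac1{2\rho},\qquad|1+bu|\le3\rho .\tag{7}$$
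In particular, $\psi$ is analytic near the closed disk.

For $z=e^{i\theta}$ with $|\theta|\le\pi$, direct calculation gives $|\psi|^2=1-2v|u|^2/|1+bu|^2$ and
$$g(\theta)\triangleq e^{-ip\theta}\psi(e^{i\theta})=qe^{-ip\theta}+pe^{iq\theta}+pb\,\frac{e^{-ip\theta}u^2}{1+bu}.\tag{8}$$
The second and third derivatives of $qe^{-ip\theta}+pe^{iq\theta}$ are bounded by $pq\le\rho v$. Also $|pb|\le\rho v$, and by (7) the last fraction in (8) has derivatives $O(\rho^7)$ up to order three. Moreover $g'(0)=0$ and $|u|\ge2|\theta|/\pi$. So for some $B$ with $1\le B=O(\rho^8)$,
$$|g|\le e^{-v\theta^2/B},\qquad|g'|\le Bv|\theta|,\qquad|g''|,|g'''|\le Bv .$$

For $j\le3$, each term of $(g^\lambda)^{(j)}$ is bounded by $O(|g|^{\lambda/2})$ times at most three factors $\lambda|g^{(k)}|$, whose orders $k$ sum to $j$. Since $\lambda v|\theta|e^{-\lambda v\theta^2/(12B)}=O(\sqrt B\,s)$, we obtain
$$|(g^\lambda)^{(j)}|=O(B^{9/2}s^j)\,e^{-\lambda v\theta^2/(4B)} .$$
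As $s\ge1$, the same bounds hold for the periodic function $e^{-i\lfloor p\lambda\rfloor\theta}\psi(e^{i\theta})^\lambda$.

Let $\tilde x=(x-\lfloor p\lambda\rfloor)/s$. Parseval's identity for $j=0$ and $j=3$ gives $\sum_x|f_x|^2(1+\tilde x^6)=O(B^{10}/s)$. Also $\sum_x(1+\tilde x^2)^2/(1+\tilde x^6)=O(s)$. By Cauchy-Schwarz, $\sum_x|f_x|(1+\tilde x^2)=O(B^5)$, which proves the lemma. □

**Lemma 6.** (*Hard Count*) There is a constant $A_0\ge1$ with the following property. Let $D\ge A_0$ and $\Lambda\ge A_0D$ be real. Then there are an integer $\lambda\in[1,\Lambda]$ and nonnegative integer random variables $X_0,X_1$ with equal means such that
$$E(X_b-\lambda)^2=O(D^2)\quad(b=0,1),\qquad E(X_1-\lambda)_+-E(X_0-\lambda)_+=D .$$
For every $p\in(0,1)$, the laws of $\mathrm{Bin}(X_0,p)$ and $\mathrm{Bin}(X_1,p)$ are within $A_0\exp(-\omega\Lambda/(A_0D^2))$ in total variation.

*Proof.* (i) *A signed measure.* First take an integer $\lambda\ge6$ and $0<\tau\le1$ with $\sigma\triangleq\sqrt{\lambda\tau}\ge1$. Let $f^\zeta$ be the coefficient sequence of $G_{\tau\zeta}(z)^\lambda$, and define
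$$\nu=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}f^\zeta\,\frac{e^\zeta}{(2-\zeta)^{42}}\,d\zeta .$$
Lemma 5, with $p=1$, $b=\tau\zeta$ and $\rho=|\zeta|=|2-\zeta|$, gives
$$\sum_x|\nu_x|\big(1+(x-\lambda)^2/\sigma^2\big)=O(1).\tag{9}$$
By conjugate symmetry, $\nu$ is real. For $y\ge0$, Laplace inversion gives
$$h(y)\triangleq\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\frac{e^{(1-y)\zeta}}{(2-\zeta)^{42}}\,d\zeta=\frac{e^{-2(y-1)}(y-1)_+^{41}}{41!}.$$
Each $f^\zeta$ has sum 1 and first moment $\lambda$, and $h(0)=0$. So $\nu$ has sum 0 and first moment 0.

(ii) *Sampling erases $\nu$.* Sampling substitutes $q+pz$ for $z$ in a generating function. It turns $G_{\tau\zeta}$ into the function $\psi$ of Lemma 5 with $b=p\tau\zeta$.

Let $Q=\omega/(4\tau)$, and suppose $Q\ge1$. For $|z|\le1$ and $\operatorname{Re}\zeta\ge-Q$ we have $\operatorname{Re}(w+b)>p/2$. So $\psi=1-p/(w+b)$ is analytic in $\zeta$ and has modulus at most 1. We may therefore move the contour for the sampled measure to $\operatorname{Re}\zeta=-Q$. On this line, Lemma 5 applies with $\gamma=q/4$ and $\rho=|\zeta|+4\le3|2-\zeta|$. Hence the sampled version of $\nu$ has $\ell 1$ norm
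$$O\big(e^{-\omega/(4\tau)}\big).\tag{10}$$
For $Q<1$, the same bound follows from (9).

(iii) *The utility detects $\nu$.* Let $g$ be as in (8), with $p=1$ and $b=\tau\zeta$. The Fourier identity used in Lemma 3 gives
$$\frac1\sigma\sum_xf^\zeta_x|x-\lambda|=\frac1\pi\int_{\mathbb R}\frac{1-g(\xi/\sigma)^\lambda}{\xi^2}\,d\xi .$$
By (7) and (8), the numerator has modulus at most $2\min\{1,|\zeta|^2\xi^2\}$. Along any sequence of parameters with $\sigma\to\infty$ and $\tau\le1$, we have $\lambda\to\infty$ and $\lambda(g(\xi/\sigma)-1)\to-\zeta\xi^2$. Dominated convergence in $(\xi,\zeta)$ yields
$$\frac1\sigma\sum_x\nu_x|x-\lambda|\ \longrightarrow\ -\frac1\pi\int_{\mathbb R}\frac{h(\xi^2)}{\xi^2}\,d\xi<0 .$$
Recall that $\nu$ annihilates affine functions. So there are constants $\sigma_0\ge1$ and $\kappa_0>0$ such that, after $\nu$ is multiplied by a fixed negative constant,
$$\|\nu\|_1\le2\quad\text{and}\quad\sum_x\nu_x(x-\lambda)_+\ge\kappa_0\sigma\qquad\text{whenever }\sigma\ge\sigma_0 .$$

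(iv) *Choice of scale.* Set
$$\eta=\frac{2D}{\kappa_0\Lambda},\qquad J=\lceil\eta^2\Lambda\rceil,\qquad\lambda_0=\lfloor\Lambda/J\rfloor,\qquad\tau=\eta^2\lambda_0\le1 .$$
We have $\Lambda/J\ge\min\{\Lambda,1/(2\eta^2)\}$. For large $A_0$, it follows that $\lambda_0\ge\max\{6,\Lambda/(2J)\}$ and $\sigma=\eta\lambda_0\ge\sigma_0$.

Construct $\nu$ with parameters $(\lambda_0,\tau)$. Since $J\kappa_0\sigma\ge D$, we can shrink $\nu$ until $J\sum_x\nu_x(x-\lambda_0)_+=D$. Its negative and positive parts have the same mass, which is at most 1. Complete both to probability laws by adding mass at $\lambda_0$, and let $X'_0$ and $X_1'$ have these laws, respectively. Put $X_b=JX'_b$ and $\lambda=J\lambda_0$. The moment claims follow from (9) and $J\sigma\le\eta\Lambda=O(D)$.

Finally, $\mathrm{Bin}(Jx,p)$ can be generated from $\mathrm{Bin}(x,1-q^J)$, by replacing each success with a $\mathrm{Bin}(J,p)$ variable conditioned to be positive. So (10) applies with $\omega'=1/((1+1/\omega)^J-1)$ in place of $\omega$. If $J=1$ or $J\le\omega$, then $\omega'\ge\omega/(2J)$, and
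$$\frac{\omega'}{4\tau}\ge\frac{\omega}{8\eta^2\Lambda}=\frac{\kappa_0^2\,\omega\Lambda}{32D^2}.$$
Otherwise $\omega<J\le2\eta^2\Lambda$. Then $\omega\Lambda/D^2=O(1)$, and the claimed bound is trivial for large $A_0$. □

The next lemma fixes the row counts and the utility exactly. Two special values, $\oplus$ and $\ominus$, absorb the fluctuations.

**Lemma 7.** (*Hard Block*) There is a constant $\kappa_1>0$ with the following property. Let $m\ge1$, $k'\ge0$ and $D_0,D_1\in[m/5,4m/5]$ be integers. Put $\epsilon=|D_1-D_0|/m$ and $d'=\min\{k',\epsilon m\}$. Suppose
$$0<\epsilon\le\kappa_1\quad\text{and}\quad m/\omega\le\kappa_1M(d',1)/\epsilon^2 .$$
Then there are two random pairs of size $m$, over $k'$ ordinary values and $\oplus,\ominus$, with utilities exactly $D_0/m$ and $D_1/m$. Both always satisfy $x_\oplus\ge y_\oplus$ and $x_\ominus\le y_\ominus$. Their $p$-samples are within $0.01$ in total variation.

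*Proof.* Assume $D_1>D_0$, and let $k=\lfloor d'/A_0\rfloor$. If $k\ge1$, apply Lemma 6 with $D=\epsilon m/k$ and $\Lambda=m/(100k)$. Its hypotheses hold for small $\kappa_1$. If $k=0$, the sums below are empty and $k\lambda=0$.

In both pairs, put $y_1=\dots=y_k=\lambda$, $y_\oplus=0$ and $y_\ominus=m-k\lambda\ge0.99m$. The other ordinary values are unused. In pair $b$, let $x_1,\dots,x_k$ be independent copies of $X_b$, and put
$$x_\oplus=D_b-\sum_{j\le k}(x_j-\lambda)_+,\qquad x_\ominus=m-D_b-\sum_{j\le k}\min\{x_j,\lambda\}.\tag{11}$$
If $x_\oplus<m/10$, reset every $x_j$ to $\lambda$ and recompute (11). By Markov's inequality, a reset has probability $O(\epsilon)$. The result is a pair of size $m$ and utility $D_b/m$, with $x_\oplus\ge m/10$ and $m/10\le x_\ominus\le y_\ominus$.

By unimodality, the total variation distance between $\mathrm{Bin}(x,p)$ and $\mathrm{Bin}(x+1,p)$ is
$$p\max_j\Pr[\mathrm{Bin}(x,p)=j]=O\big((\omega x)^{-1/2}\big).\tag{12}$$
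If $k=0$, then $M(d',1)=O(1)$. By (12), the samples are within $O(\epsilon\sqrt{m/\omega})=O(\sqrt{\kappa_1})$.

If $k\ge1$, then
$$Q\triangleq\frac{\omega\Lambda}{D^2}=\frac{\omega k}{100\epsilon^2m}\ge\frac{\log(e+d')}{400A_0\kappa_1}.$$
Couple the two constructions, before resets, so that the samples of $x_1,\dots,x_k$ agree except with probability $kA_0e^{-Q/A_0}$. Each quantity in (11) has the same mean for $b=0$ and $b=1$, and has variance $O(kD^2)$. So under any coupling, its two versions differ by $O(\sqrt kD)$ in expected absolute value. By (12), the samples of $x_\oplus,x_\ominus$ can then be coupled with additional failure probability $O(\sqrt kD/\sqrt{\omega m})=O(Q^{-1/2})$.

The total distance is $O(\epsilon+d'e^{-Q/A_0}+Q^{-1/2})$. In both cases it is at most $0.01$ for small $\kappa_1$. □

*Proof of Lemma 2.* We use $r=\max\{1,\lfloor t'/2\rfloor\}$ blocks, so that $t'/4\le r\le\Delta n$. Split $n$ into sizes $m_i\in\{\lfloor n/r\rfloor,\lceil n/r\rceil\}$. Choose integers $D_{i,0}$ with $|D_{i,0}-Um_i|<1$ and sum $Un$. Put
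$$\Gamma=\lceil3\Delta n/r\rceil,\qquad D_{i,1}=D_{i,0}+s\Gamma,\qquad k'=\lfloor(c-2)/r\rfloor .$$
Then $\Gamma/m_i\le8\Delta$ and $1/m_i\le2\Delta$. Also $d'=\min\{k',\Gamma\}$ satisfies $d'+3\ge d/r$. Hence
$$M(d',1)\ge\frac{M(d/r,1)}4=\frac{M(d,r)}{4r}\ge\frac{M(d,t')}{16r}.$$
For small $\kappa_2$, Lemma 7 therefore applies to every block.

Draw the blocks independently. Give them disjoint ordinary values, but let them share $\oplus$ and $\ominus$. This uses at most $c$ values. The sign of $x-y$ on each shared value is the same in all blocks, so the quantities $\sum_j(x_j-y_j)_+$ add over the blocks. Let $\Pi$ use version 0 of every block. Its utility is exactly $U$. Any test on the merged sample is also a test on the $r$ block samples.

Call an outcome of a block's sample *good* if its probability under version 1 is at least $0.9$ times its probability under version 0. By Lemma 7, a block of $\Pi$ fails to be good with probability at most $0.1$. By Markov's inequality, the set of good blocks has size at least $r/2$ with probability at least $0.8$.

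Fix a set $\mathcal J$ of at least $r/2$ blocks. Switching them to version 1 moves the utility by at least $3\Delta/2$ in direction $s$, after which the test accepts with probability at most $\delta$. So under $\Pi$,
$$\Pr[\text{accept, and the set of good blocks is }\mathcal J]\le(10/9)^{|\mathcal J|}\delta .$$
Summing over $\mathcal J$, the test accepts $\Pi$ with probability at most $0.2+((19/9)^r-1)\delta$. The last term is at most $10/27$ if $r=1$, and at most $\sqrt\delta\le e^{-2}$ if $r\ge2$. The total is below $0.58$. □

Lemmas 1 and 2 also settle the estimation problem, including sampling fractions close to 1.

**Theorem 5.** (*Optimal Confidence Radius*) There is a constant $\kappa>0$ with the following property. Let $t=\log\frac1\delta$, $At/n\le\epsilon\le\kappa$ and $m^*=M(\min\{c,\epsilon n\},t)/\epsilon^2$.

(i) If $np/(1-p)\ge Am^*$, the estimator (3), with $L$ as in Lemma 1, has error at most $\epsilon$ with probability at least $1-\delta$.

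(ii) If $np/(1-p)\le\kappa m^*$, no estimator based on the $p$-sample has this guarantee on all pairs of size $n$ over $c$ values.

*Proof.* Part (i) is Lemma 1. For (ii), apply Lemma 2 with $U=\lfloor n/2\rfloor/n$, $s=1$ and $\Delta=\lceil2\epsilon n\rceil/n\in[2\epsilon,3\epsilon]$. Here $t'=t$, and the hypothesis holds for small $\kappa$. Suppose an estimator $\widehat U$ had the guarantee. The test $|\widehat U-U|\le\epsilon$ would accept pairs with utility above $U+\Delta$ with probability at most $\delta$. It would accept $\Pi$ with probability at least $2/3$, a contradiction. □

### 4.3. Practical Discussion

The estimator needs only the group-by counts. For each $\tau$ and each nonempty group, one binomial draw gives the number of retained rows, and one negative binomial draw gives their total multiplicity. The weights depend only on $L$. Neither $n_1$ nor $n_2$ is needed. Our constants are large and unoptimized, and we report no experiments.

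The $\ell 2$ radius of [17] does not grow with the cardinality, so extrapolation is unnecessary for that utility. The normalized $\ell 1$ and $\ell 2$ utilities coincide on binary attributes. Theorem 3 with $c_a=2$ is therefore also a lower bound for $\ell 2$.

## 5. RELATED WORK

We discuss the closest work in five areas.

**Attribute recommendation.** SeeDB [16] prunes deviation-based recommendations by sampling. Wang and Chakrabarti [17] gave probabilistic guarantees, and the problem, the gaps and the randomly partitioned architecture used here are theirs. Chen et al. [7] developed an approximation framework that supports further metrics. FastMatch [13] finds the histograms nearest to a target in $\ell 1$ distance, using plug-in estimates whose sample size is linear in the cardinality.

**Multi-armed bandit.** Accept-reject elimination is standard [3]. Wang and Chen [18] analyze racing for general functionals, with a cost linear in the support size for total variation. For arms ranked by their means, the union-bound factor has been refined in [1, 6]. We do not attempt such refinements.

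**Distance estimation from independent samples.** Valiant and Valiant [15] obtained the logarithmic saving for $\ell 1$ distance. Jiao, Han and Weissman [11] established the minimax squared error $c/(m\log m)$ from $m$ samples, for $m\gtrsim c/\log c$ and $\log m=O(\log c)$. Hao and Orlitsky [9] treat general Lipschitz properties, and Canonne et al. [5] treat tolerant testing. These bounds concern arbitrary real probabilities and contain no population size. Comparing two nearly indistinguishable priors, as Section 4.2 does, is the usual route to lower bounds in this area [4, 11].

**Finite populations.** Jana, Polyanskiy and Wu [10] estimate the profile of one population of size $n$ with total variation error $O(1/(p\log n))$, and prove this optimal for constant $p$. The observation that finiteness improves $1/\sqrt{\log n}$ to $1/\log n$ is theirs. The analysis of sampling through generating functions, with the disk mapped to a half-plane, comes from their work and from [14]. Our results concern the distance between two subsets, and they determine its cost jointly in the cardinality, the confidence and the sampling fraction.

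**Bias reduction.** Adding noise and extrapolating back to zero noise is the simulation-extrapolation idea of Cook and Stefanski [8]. The generating function (4) is classical [12], as is the Carlson-Beurling argument that ends the proof of Lemma 5. We combine the first two by completing Bernoulli sampling to a birth-death process, whose bias can be controlled on a whole half-plane.

## 6. CONCLUSION

We have shown that the sampling rate of $\ell 1$ attribute recommendation is governed by formula (1), in which an attribute behaves as if it had at most $\Delta_an$ values. One algorithm attains this rate on every table, without knowing the gaps or the selectivities.

Two limits remain. The lower bound is a worst case over tables with prescribed utilities in $[1/4,3/4]$, and it counts only attributes whose gaps are below a universal constant. Also, outside the conditions of Corollary 1, the two bounds differ in the confidence parameter, which is $\log(C\log(e/\Delta_a)/\delta)$ in the upper bound and $\log(1/\delta)$ in the lower bound.
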